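# Average-Case Lower Bounds for Dynamic Least-Squares Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic least-squares regression asks for a $(1+\epsilon)$-approximate solution after each of $T$ row insertions in dimension $d$. The paper *Dynamic Least-Squares Regression* proves, conditionally, that Kalman's $O(d^2)$ update is nearly optimal on a specially built stream at accuracy $1/(d^8T^2)$. We prove lower bounds on two random streams, for $T=\mathrm{poly}(d)$ at least a large multiple of $d$. One is that paper's own synthetic benchmark, and the other is plain Gaussian data.

Our first bound is unconditional, but is restricted to algorithms whose memory access pattern depends on $o(d)$ bits of data per update. This class contains Kalman's method and that paper's sampling algorithm. Such algorithms need $\Omega(d^2/\log d)$ amortized cell probes at $\epsilon=d/T^2$ on the benchmark, and at $\epsilon=d^2/T^3$ on Gaussian data. For $T\ge d^2$, both thresholds are sharp up to logarithmic factors.

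For unrestricted algorithms we give a worst-case to average-case reduction. Amortized time $d^{2-\gamma}$ on the benchmark at $\epsilon=d/T^2$, with $0<\gamma<1$, yields online integer matrix-vector multiplication on all inputs in $\tilde O(n^{2-\gamma/5})$ time per vector, after polynomial preprocessing. On Gaussian data the reduction needs $\epsilon=d/T^3$ and gives $\tilde O(n^{2-\gamma})$.

## 1 Introduction

In least-squares regression (LSR) we are given $A\in\mathbb R^{n\times d}$ and $b\in\mathbb R^n$. A vector $x$ is an *$\epsilon$-approximate solution* if
$$\|Ax-b\|\le(1+\epsilon)\min_{x'}\|Ax'-b\|.$$
In the static setting accuracy is cheap, since the running time depends only logarithmically on $1/\epsilon$ (Clarkson & Woodruff, 2017).

**Dynamic least-squares** When $T$ rows arrive one at a time, Kalman's update maintains the solution with $O(d^2)$ operations per row (Kalman, 1960). The paper *Dynamic Least-Squares Regression* (Anonymous; DLSR below) lowers this to $\tilde O(d)$ for constant $\epsilon$ and long streams. It also shows that $d^{2-o(1)}$ time is needed at $\epsilon=1/(d^8T^2)$, if the Online Matrix-Vector (OMv) conjecture of Henzinger et al. (2015) holds.

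**Random streams** The hard instance of DLSR plants an arbitrary matrix in the initial data and then inserts tiny rows with label 1. Its synthetic experiments use very different data: independent Gaussian rows with noisy linear labels, of which $d/10$ are scaled by $\sqrt T$. We call this the *spiked stream*. Without the scaling we call it the *white stream*. The existing lower bound says nothing about either one, so we ask:

*Is quadratic update time still needed when the data are random and their distribution is known? If so, from which accuracy on?*

### 1.1 Overview of our results

Throughout, $C_0d\le T\le\mathrm{poly}(d)$ for a large absolute constant $C_0$, and $1/\mathrm{poly}(d)\le\epsilon\le1$. Put
$$\epsilon_\star=\begin{cases}d/T^2&\text{spiked stream,}\\ d^2/T^3&\text{white stream,}\end{cases}\qquad r=\max\{1,\epsilon/\epsilon_\star\}.$$

Our first result needs no conjecture. It concerns algorithms of *branching rate* $\beta$, meaning that their memory access pattern depends on at most $\beta$ bits of data per update. Kalman's method has $\beta=0$, and the algorithm of DLSR has $\beta=1$.

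**Theorem 1.1** (Unconditional lower bound, informal version of Theorem 4.1). *If $r(\beta+\log d)=o(d)$, then on either stream every algorithm of branching rate $\beta$ makes $\Omega(d^2/(r\log d))$ amortized probes to cells of $O(\log d)$ bits.*

Our second result covers all algorithms. Write $\mathrm{OMv}_{\mathbb Z}$ for online matrix-vector multiplication with the product taken over the integers.

**Theorem 1.2** (Worst-case to average-case reduction, informal version of Theorem 4.2). *Fix $\gamma\in(0,1)$. Amortized time $d^{2-\gamma}$ on the spiked stream at $\epsilon=d/T^2$ gives query time $\tilde O(n^{2-\gamma/5})$ for worst-case $\mathrm{OMv}_{\mathbb Z}$. The same time on the white stream at $\epsilon=d/T^3$ gives $\tilde O(n^{2-\gamma})$.*

The Boolean product can be read off the integer product. So the hypothesis used in DLSR already gives a $d^{2-o(1)}$ bound on DLSR's benchmark, with $\epsilon$ larger by a factor $d^9$. We state a quantitative reduction because several fine-grained hypotheses have recently been refuted (see Alman et al., 2026). It keeps its content if online multiplication can be done somewhat faster than $n^2$.

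**Theorem 1.3** (Upper bound, informal version of Theorem 3.1). *For $T\ge d^2$, both streams can be solved at branching rate 1 with $\tilde O(d^2/r+d)$ amortized probes, or with $\tilde O(d^2/r+d^{\omega-1})$ amortized arithmetic operations.*

Thus Theorem 1.1 is tight up to logarithmic factors when $T\ge d^2$, and the $d/10$ scaled rows move the threshold by a factor $T/d$. One gap remains. For unrestricted algorithms on the white stream, our reduction needs an accuracy $d$ times smaller than $\epsilon_\star$.

### 1.2 Related work

**Hardness of dynamic regression** The closest work is DLSR and Jiang et al. (2023). The latter proves OMv-hardness at constant accuracy when deletions are allowed, and at inverse-polynomial accuracy for insertions. All these instances are worst-case. From DLSR we take the idea of reading a matrix-vector product off the change in the solution. From Jiang et al. we take the iterative refinement of approximate projections.

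**Unconditional bounds** Cell-probe bounds for matrix-vector products are known over large fields (Clifford et al., 2015) and for succinct structures (Chakraborty et al., 2018). Brody & Larsen (2015) study dynamic structures with non-adaptive probes. Our counting argument is a Gaussian form of the richness method (Miltersen et al., 1998). Dagan et al. (2019) prove quadratic *space* bounds for streaming regression.

**Average-case reductions** Average-case hardness of OMv is known over finite fields (Henzinger et al., 2022; Asadi et al., 2022; Hirahara & Shimizu, 2025; Couteau et al., 2026). There a query can be hidden by a uniform mask. Over the reals, a mask large enough to hide the query also amplifies the error.

We combine a small mask with Kac's random walk on rotations. Ailon & Chazelle (2006) proposed this walk as a fast random rotation, and Vaikuntanathan & Zamir (2025) proposed it as a pseudorandom one. We use only its spectral gap, in the spirit of entropic security (Dodis & Smith, 2005), and we stop long before the $\Omega(d^2)$ steps it needs to mix (Oliveira, 2009). Lemma 4.8 uses Gaussian smoothing (Micciancio & Regev, 2007).

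## 2 Problem formulation

Norms are Euclidean or spectral, and $\|x\|_H^2=x^\top Hx$. A *standard* vector or matrix has independent $N(0,1)$ entries. We assume that $10$ divides $d$ and $T$, and asymptotics are as $d\to\infty$. The exponent $\omega<2.5$ is any one for which matrix multiplication takes $\tilde O(d^\omega)$ operations.

**Definition 2.1** (Random streams). *Let $(z_t,\xi_t)\in\mathbb R^d\times\mathbb R$, $t\in[T]$, be independent and standard. Row $t$ is $w_tz_t$, and its label is $w_t(\langle z_t,x^\circ\rangle+\xi_t)$.*

- *In the white stream, every $w_t$ is $1$.*
- *In the spiked stream, $w_t=\sqrt T$ for a random set of $d/10$ indices in $(T/10,T/5]$, and $w_t=1$ otherwise.*

*Rows with $w_t=1$ are light, and the others are heavy. The first $T/10$ rows are given at initialization.*

The spiked stream is the one in Section 5 and Appendix E of DLSR. We take $x^\circ=0$. Any other hidden vector of polynomial norm only translates the solutions. The reductions can add it in $O(d)$ time per step, and our data structure does not need to know it.

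**Definition 2.2** (Solving a stream). *An algorithm solves a stream with accuracy $\epsilon$ and amortized cost $U$ if, with probability at least $0.9$ over the stream and its coins, all its outputs are $\epsilon$-approximate and its total update cost is at most $TU$.*

Memory cells and addresses have $O(\log d)$ bits, and the output is held in $O(d)$ fixed cells. In the Word RAM, cost is time, and initialization may take polynomial time. In the cell-probe model, cost is the number of probes. Computation is then free, as is access to the current row, the step number and the coins.

**Definition 2.3** (Branching rate). *An algorithm has branching rate $\beta$ if the following holds for all $t\ge T/10$ and $j\ge1$. Once the coins and the first $t$ rows are fixed, the set of cells probed during the next $j$ updates takes at most $2^{\beta j}$ values as those $j$ rows vary.*

This holds for any program whose addresses are determined by its control flow and which makes at most $\beta$ data-dependent binary decisions per update. On dense rows, the only decision affecting the accesses of the DLSR algorithm is whether to sample the row.

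**Notations** After $t$ rows, let $f_t(x)$ be the squared residual, $H_t$ the Gram matrix and $x_t$ the exact solution. Then
$$f_t(x)=f_t(x_t)+\|x-x_t\|_{H_t}^2.\tag{1}$$
Let $n_t$ be the number of light rows so far and $L_t$ their Gram matrix. In the spiked stream, let $G\in\mathbb R^{d/10\times d}$ collect the vectors $z_t$ of the heavy rows. Thus $H_t=L_t+TG^\top G$ for $t\ge T/5$.

**Lemma 2.4** (Regularity). *With probability $1-o(1)$, for all $t\ge T/10$:*

1. *$\|L_t/n_t-I\|=O(\sqrt{d/T})\le10^{-3}$, and hence $H_t\succeq(T/11)I$.*
2. *$T/11\le f_t(x_t)\le3T$ and $\|x_t\|\le6$.*
3. *Any $d$ or fewer consecutive light rows form a matrix of norm at most $3\sqrt d$.*
4. *In the spiked stream, the singular values of $G$ lie in $[0.68\sqrt d,1.32\sqrt d]$.*

The proof is in Appendix A. We write the proofs in exact arithmetic, and Remark B.1 treats word size.

## 3 A data structure for random streams

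**Theorem 3.1.** *A deterministic algorithm of branching rate 1 solves the white stream with $\tilde O(d^2/r+d^{\omega-1})$ amortized arithmetic operations, and with $\tilde O(d^2/r+d)$ amortized probes in the cell-probe model. The same holds for the spiked stream with an additional term $\tilde O(d^3/T)$.*

**Implementation** We store $A^\top b$, a buffer of at most $d$ recent light rows, the Gram matrix $\bar H$ of all other rows, and $\bar H^{-1}$. A full buffer is merged into $\bar H$, which is then inverted. A heavy row is recognized by its norm and merged at once by the Sherman–Morrison formula.

Let $m=\max\{1,\min\{d,\lfloor r/\log^2d\rfloor\}\}$. Initially, every $m$ steps, and at each heavy row, we *refresh* the solution by $O(\log d)$ iterations of
$$x\leftarrow x+\bar H^{-1}(A^\top b-H_tx).$$
Suppose that the last refresh gave $x$ at time $t$, and that rows $Z$ with labels $\xi$ have arrived since. We output $x$ on the spiked stream and $x+Z^\top(\xi-Zx)/t$ on the white stream.

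### 3.1 Correctness

Lemma 2.4 gives $\bar H\preceq H_t\preceq\frac32\bar H$. Each iteration therefore halves the error in the $\bar H$-norm. A refresh finds $x_t$ to any desired inverse-polynomial accuracy, so we may neglect its error.

Let $Z$ have $j$ rows, where $1\le j<m$, and put $h=Z^\top(\xi-Zx_t)$. Then $x_{t+j}=x_t+H_{t+j}^{-1}h$. Given the past, each entry of $\xi-Zx_t$ is Gaussian with variance $1+\|x_t\|^2$. Hence, with probability $1-o(1)$, we have $\|h\|^2=O(dj\log d)$ at all times.

On the spiked stream, the excess loss in (1) is $h^\top H_{t+j}^{-1}h=O(dj\log d/T)$. On the white stream, $\|H_{t+j}^{-1}-I/t\|=O(\sqrt{d/T^3})$, so the excess loss is $O(d^2j\log d/T^2)$. In both cases it is an $O(\epsilon_\star j\log d)=o(\epsilon)$ fraction of the optimum.

### 3.2 Time analysis

There are $O(T/m)$ scheduled refreshes, each costing $\tilde O(d^2)$, and $O(T/d)$ buffer merges, each costing $\tilde O(d^\omega)$. Each heavy row costs $\tilde O(d^2)$, and every other step costs $O(d)$. In the cell-probe model no inverse needs to be stored, and a merge costs $O(d^2)$ probes. The only branch tests whether a row is heavy. This proves Theorem 3.1. ∎

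## 4 Hardness results

**Theorem 4.1** (Unconditional lower bound). *Suppose that a cell-probe algorithm of branching rate $\beta$ solves either stream with accuracy $\epsilon$ and amortized cost $U$. If $r(\beta+\log d)=o(d)$, then $U=\Omega(d^2/(r\log d))$.*

In $\mathrm{OMv}_{\mathbb Z}$, an arbitrary $M\in\{0,1\}^{n\times n}$ is preprocessed in polynomial time. Each query $v\in\{0,1\}^n$ must then be answered by $Mv\in\mathbb Z^n$, with inverse-polynomial error probability.

**Theorem 4.2** (Reduction). *Fix $\gamma\in(0,1)$. Suppose that a Word RAM algorithm solves one of the streams with accuracy $\epsilon$ and amortized time $U\ge d$, where $T,\epsilon,U$ are efficiently computable from $d$.*

*(a) If the stream is spiked and $U\le d^{2-\gamma}\min\{1,d/(\epsilon T^2)\}$, then $\mathrm{OMv}_{\mathbb Z}$ has query time $\tilde O(n^{2-\gamma/5})$.*

*(b) If the stream is white and $U\le d^{2-\gamma}\min\{1,d/(\epsilon T^3)\}$, then $\mathrm{OMv}_{\mathbb Z}$ has query time $\tilde O(n^{2-\gamma})$.*

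A converse, proved in Appendix B, gives the following equivalence.

**Corollary 4.3.** *Let $T\ge d^2$, and let $\epsilon\le d/T^2$ (spiked) or $\epsilon\le d/T^3$ (white). The stream can be solved in amortized time $d^{2-\Omega(1)}$ if and only if $\mathrm{OMv}_{\mathbb Z}$ has query time $n^{2-\Omega(1)}$.*

### 4.1 Technique overview

We freeze the algorithm at a random time and hide a Gaussian vector $u$ in the next few rows. The output then reveals $H^{-1}u$ approximately. On the white stream, a block of $H^{-1}$ contains a Gaussian matrix. On the spiked stream, $H^{-1}$ is nearly a multiple of the projection onto $\ker G$. In both cases, $o(d^2)$ bits cannot answer even an $e^{-o(d)}$ fraction of the queries. This gives Theorem 4.1.

For Theorem 4.2(a) we must refine a coarse projection into an accurate product. The difficulty is that refinement asks queries that depend on $G$, while the algorithm is only promised to work on independent Gaussian queries. Adding standard noise to a query $v$ hides it only if $\|v\|=O(1)$, and such a short vector is lost in the algorithm's error.

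We take $\|v\|^2=\ell$ only slightly below $d$. The noisy query is then far from standard, but its density has second moment $e^{O(\ell)}$. We rotate the query and the subspace together by $O(d\ell)$ steps of Kac's walk. This takes subquadratic time and erases everything except two rotation invariants, which we correct directly.

### 4.2 Reading products off the solution

Fix an algorithm with accuracy $\epsilon$ and amortized cost $U$. Let $m_0$ be a large constant, and let $m$ be an integer with
$$m_0\le m\le d,\qquad T^{-3}\le\epsilon\le md/T^2.\tag{2}$$

**Procedure EXTRACT**

*Preprocessing.*

1. Choose $t$ uniformly from $\{T/2,T/2+m,\dots\}\cap[0,T-m]$. Run the algorithm on the first $t$ rows, and put $H=H_t$.
2. Draw standard $\xi\in\mathbb R^m$ and $Z_0\in\mathbb R^{m\times d}$. Put $e=\xi/\|\xi\|$ and $Z_\perp=(I-ee^\top)Z_0$.
3. Store the *advice* $x_t$ and $H^{-1}Z_\perp^\top$, rounded to multiples of $T^{-10}$.

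*Query $u\in\mathbb R^d$.*

1. Insert the rows of $Z=Z_\perp+eu^\top$ with labels $\xi$. Let $\tilde x$ be the last output and put $\rho=\xi-Z\tilde x$.
2. Undo the memory writes and return
$$y=\big(\tilde x-x_t-H^{-1}Z_\perp^\top\rho\big)/\langle e,\rho\rangle.$$

The procedure gives up and returns $0$ if the updates in preprocessing cost more than $TU$, or if those in the query cost more than $600mU$. A query costs $O(mU+md)$.

**Lemma 4.4** (Extraction). *Let $u$ be standard and independent of the preprocessing. With probability at least $0.89$, EXTRACT succeeds in the following sense: it does not give up, Lemma 2.4 holds up to time $t$, and*
$$\|y-H^{-1}u\|_H\le9\sqrt{\epsilon T/m}.$$

*Proof.* Given $\xi$, the matrix $Z$ is standard. The algorithm therefore sees a correctly distributed stream, which we extend to length $T$ for the analysis. There are at least $T/(3m)$ choices of $t$. If the total cost is at most $TU$, at most a $1/200$ fraction of the corresponding blocks cost more than $600mU$. So, with probability at least $0.895$, we do not give up and $\tilde x$ is $\epsilon$-approximate.

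Except with probability $0.001+o(1)$, Lemma 2.4 also holds, together with
$$\|u\|\le2\sqrt d,\quad\|\xi\|\ge\tfrac34\sqrt m,\quad|\langle u,x_t\rangle|\le\tfrac18\sqrt m,\quad\|\xi-Zx_t\|\le7\sqrt m.$$
Here we used $m\ge m_0$ and $\|x_t\|\le6$. Assume all these events.

Put $H_+=H+Z^\top Z$ and $\Delta=\tilde x-x_{t+m}$. Then $H_+\preceq2H$, and (1) gives $\|\Delta\|_{H_+}\le3\sqrt{\epsilon T}$. Computing the gradient of $f_{t+m}$ at $\tilde x$ in two ways gives
$$H_+\Delta=H(\tilde x-x_t)-Z_\perp^\top\rho-\langle e,\rho\rangle u.$$
With unrounded advice, it follows that
$$\|y-H^{-1}u\|_H=\frac{\|H_+\Delta\|_{H^{-1}}}{|\langle e,\rho\rangle|}\le\frac{3\sqrt{2\epsilon T}}{|\langle e,\rho\rangle|}.$$

It remains to bound $\langle e,\rho\rangle=\|\xi\|-\langle u,\tilde x\rangle$. By (2),
$$\|\tilde x-x_t\|\le\|\Delta\|+\|H_+^{-1}Z^\top(\xi-Zx_t)\|=O(\sqrt{md}/T).$$
Thus $|\langle u,\tilde x-x_t\rangle|=O(d/T)\sqrt m\le\sqrt m/8$, and so $\langle e,\rho\rangle\ge\sqrt m/2$. This proves the bound with constant $6\sqrt2<8.5$. Finally, $\|\rho\|=O(\sqrt m)$ and $\|H\|=O(Td)$, so the error from rounding the advice fits in the remaining slack. ∎

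**Lemma 4.5** (Spiked stream). *Let $P$ be the projection onto $\ker G$. Put $P^\perp=I-P$, $B=n_tH^{-1}$ and $\delta=\sqrt{\epsilon T^2/(md)}$. When EXTRACT succeeds,*
$$\|n_ty-Bu\|\le30\delta\sqrt d,\qquad\|P^\perp(n_ty-Bu)\|\le30\delta,\tag{3}$$
*and every $v\in\mathbb R^d$ satisfies*
$$\|Bv-Pv\|\le0.002\|v\|,\qquad\|P^\perp Bv\|\le5\|v\|/d.\tag{4}$$

*Proof.* For (3), combine Lemma 4.4 with $n_t\le T$, $H\succeq(T/11)I$ and $H\succeq0.68^2\,Td\,P^\perp$.

For (4), the vector $x=Bv$ satisfies $\|x\|\le\|v\|/0.999$ and
$$(L_t/n_t)x+(T/n_t)G^\top Gx=v.$$
Hence $\|G^\top Gx\|\le2.01\|v\|$, which gives $\|P^\perp x\|\le5\|v\|/d$. Applying $P$ to the same equation gives $\|Px-Pv\|\le10^{-3}\|x\|$. ∎

**Lemma 4.6** (White stream). *EXTRACT can be set up from a standard $G\in\mathbb R^{d/2\times d/2}$ and an independent random seed so that the following holds. For an independent standard $g\in\mathbb R^{d/2}$, one query yields, with probability at least $0.88$, a vector $\hat y$ with*
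$$\|\hat y-(G+N)g\|\le100\sqrt{\epsilon T^3/m}.$$
*Here $N$ depends only on the seed. The advice grows by $O(d\log d)$ bits.*

*Proof.* Split the columns of the first $t$ rows into halves $[A_1,A_2]$. Write $A_2=A_1C+E$ with $A_1^\top E=0$. Put $H_{11}=A_1^\top A_1$ and $S=E^\top E$. Given $(A_1,E)$, the matrix $H_{11}^{1/2}C$ is standard.

The upper right block of $H^{-1}$ is $X=-CS^{-1}$. Given $(A_1,E)$, it is a centered Gaussian matrix with covariance $\Sigma=H_{11}^{-1}\otimes S^{-2}$. With probability $1-o(1)$ we have $\|H_{11}\|,\|S\|\le2T$, and then $\Sigma\succeq\sigma^2I$ for $\sigma=(2T)^{-3/2}$.

We can therefore sample the rows in another order. Draw $(A_1,E)$, and then a centered Gaussian $N$ with covariance $\sigma^{-2}\Sigma-I$. Set $X=\sigma(G+N)$ and $A_2=E-A_1XS$. If the norm bounds fail, sample $C$ directly instead. All randomness other than $G$ and $g$ belongs to the seed, including a standard $u_1\in\mathbb R^{d/2}$.

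Add $(H^{-1})_{11}u_1$ to the rounded advice and query $u=(u_1,g)$. Let $y_1$ be the first half of the answer, and return $\hat y=\sigma^{-1}(y_1-(H^{-1})_{11}u_1)$. Before rounding, the error is at most
$$\sigma^{-1}\sqrt{11/T}\cdot9\sqrt{\epsilon T/m}\le85\sqrt{\epsilon T^3/m}.\qquad∎$$

### 4.3 The unconditional lower bound

Let $(k,n)$ be $(d/10,d)$ or $(d/2,d/2)$. For $G\in\mathbb R^{k\times n}$ and $g\in\mathbb R^n$, say that a pair $(x,y)$ *answers* $(G,g)$ if
$$\|x-g\|\le0.4\sqrt n\quad\text{and}\quad\|y-Gx\|\le0.1\sqrt{kn}.$$

**Lemma 4.7** (One map serves few matrices). *There is a constant $c>0$ with the following property. For a fixed measurable map $F$, let $q(G)$ be the probability over standard $g$ that $F(g)$ answers $(G,g)$. Then, for standard $G$,*
$$\Pr[q(G)\ge e^{-cd}]\le e^{-cd^2/10}.$$

*Proof.* Draw $J=d/10$ independent queries $g_j$, and put $(x_j,y_j)=F(g_j)$. Condition on $g_i$ and $Gx_i$ for all $i<j$. This determines which earlier queries were answered. Let $V$ be the span of the earlier $x_i$, so that $\dim V\le n/5$.

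Except with probability $e^{-\Omega(d)}$, the distance from $g_j$ to $V$ is at least $0.8\sqrt n$. In that case, an answer must have $x_j$ at distance at least $0.4\sqrt n$ from $V$.

The restriction of $G$ to $V^\perp$ is still standard. So, given such a $g_j$, the vector $Gx_j$ is a spherical Gaussian with coordinate variance at least $0.16n$. It lies within $0.1\sqrt{kn}$ of $y_j$ with probability at most $\Pr[\chi_k^2\le k/16]=e^{-\Omega(d)}$.

Each query is thus answered with conditional probability at most $e^{-2cd}$, for some $c>0$. Hence $\mathbb E[q(G)^J]\le e^{-2cdJ}$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* Increase $\epsilon$ to $r\epsilon_\star$ if necessary, and take $m=\lceil Cr\rceil$ for a large constant $C$. Then (2) holds. EXTRACT answers a standard pair $(G,g)$ with probability at least $0.88$, as follows.

- On the white stream, return $(g,\hat y-Ng)$. By Lemma 4.6 the error is at most $100d/\sqrt C\le0.05d$.
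- On the spiked stream, query $u=g$ and return $(n_ty,0)$. With probability $1-o(1)$ we have $\|P^\perp g\|\le0.32\sqrt d$ and $\|g\|\le2\sqrt d$. Since $\delta\le C^{-1/2}$, Lemma 4.5 gives $\|n_ty-g\|\le0.4\sqrt d$ and $\|G(n_ty)\|=O(\sqrt d)$.

Fix all randomness other than $G$ and $g$ so that this success probability is preserved. For at least half of the matrices $G$, at least half of the queries succeed.

Fix such a $G$ and classify the queries by the set of cells probed during the $m$ insertions. There are at most $2^{\beta m}$ classes. Some class therefore contains successful queries of total probability at least $2^{-\beta m-1}\ge e^{-cd}$. Its set has at most $600mU$ cells.

Let $\tau$ list the addresses of these cells and of the output cells, their contents at time $t$, and the advice. It has $O((mU+md)\log d)$ bits. Define $F_\tau(g)$ by simulating the query from $\tau$, and by returning $(0,0)$ if an unlisted cell is probed. This map depends on $G$ only through $\tau$, and it answers every successful query in the class.

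Lemma 4.7 and a union bound over $\tau$ now give
$$\tfrac12\le2^{O((mU+md)\log d)}\,e^{-cd^2/10}.$$
Since $m\log d=o(d)$, we conclude that $mU\log d=\Omega(d^2)$. ∎

### 4.4 Reducing integer products to Gaussian products

A *$k\times n$ Gaussian multiplier* preprocesses a matrix $G$ in polynomial time, using a random seed. For independent standard $G$ and $g$, it returns with probability at least $0.88$ a vector $y$ satisfying
$$\|y-(G+N)g\|\le\sqrt k/\log^5n,$$
where $N$ depends only on the seed.

**Lemma 4.8.** *If $k$ divides $n$, a Gaussian multiplier with query time $\tau\ge n$ solves $\mathrm{OMv}_{\mathbb Z}$ with query time $\tilde O(\tau n/k)$.*

*Proof.* It suffices to compute $Mv$ for a $k\times n$ slab $M$ in time $\tilde O(\tau)$. By Chinese remaindering, it suffices to do this modulo each prime $p=O(\log n)$. Put $\lambda=1/\log n$ and $s=\lambda/p$.

We first describe a coupling of scalars. Given $a\in\{0,1\}$, draw $\zeta\sim N(0,1)$. Then draw $\zeta'$ from the coset $\zeta+sa+\lambda\mathbb Z$, with weights proportional to the Gaussian density. Thus $(\zeta'-\zeta)/s$ is an integer congruent to $a$ modulo $p$.

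By Poisson summation, the density of $\zeta\bmod\lambda$ is uniform up to a factor $1\pm O(e^{-2\pi^2/\lambda^2})$. The same then holds for $\zeta'\bmod\lambda$. Given the coset, the two variables have the same conditional law. Hence the total variation distance of $\zeta'$ from $N(0,1)$ is smaller than every inverse polynomial.

Permute the rows of $M$ at random. Apply the coupling entrywise to $M$ to get $(G,G')$, and at query time to $v$ to get $(g,g')$. Preprocess $G$ and $G'$ with the same seed, and query both with $g$ and $g'$. In the alternating sum of the four answers, $N$ cancels. The sum approximates
$$(G'-G)(g'-g)\in s^2(Mv+p\mathbb Z^k).$$

A successful call has error at least $s^2/8$ in only $O(k/\log^2n)$ coordinates. Up to negligible total variation, the input of each single call is standard and independent of the permutation. So any fixed row has error below $s^2/8$ in all four calls with probability at least $1-4(0.12)-o(1)>0.51$. Rounding then recovers its entry of $Mv\bmod p$. Take a coordinatewise majority over $O(\log n)$ independent repetitions. ∎

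*Proof of Theorem 4.2(b).* Put $r'=\max\{1,\epsilon T^3/d\}$. Since $U\ge d$, we have $r'\le d^{1-\gamma}$. Increase $\epsilon$ to $r'd/T^3$ and take $m=\lceil r'\log^{11}d\rceil$, so that (2) holds. Lemma 4.6 gives a $d/2\times d/2$ Gaussian multiplier with query time $O(mU)=\tilde O(d^{2-\gamma})$. Apply Lemma 4.8. ∎

### 4.5 From Gaussian queries to arbitrary queries

A *Kac step* rotates a uniformly random coordinate plane of $\mathbb R^d$ by a uniformly random angle. Below, $W$ is a subspace of codimension $d/10$. The projections onto $W$ and $W^\perp$ are $P_1$ and $P_2$, and their ranks are $d_1$ and $d_2$.

**Lemma 4.9** (Hiding a query). *Let $\varphi(W,u)\in[0,1]$ have mean $p$ for uniform $W$ and independent standard $u$. Let $\ell$ be an integer with $\ell\to\infty$ and $\ell=o(d)$, and let $Q$ be a product of $12d\ell$ independent Kac steps. All but an $e^{-6\ell}$ fraction of subspaces $W$ have the following property.*

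*Take any $v$ with $\|v\|^2=\ell$, and any $s_1,s_2\ge0$ with $s_1+s_2=\ell$ and $|s_i-\|P_iv\|^2|\le(d\ell)^{1/4}$. For standard $z$ independent of $Q$, put*
$$u=v+c_1P_1z+c_2P_2z,\qquad c_i=\sqrt{1-s_i/d_i}.\tag{5}$$
*Then $\mathbb E_{Q,z}\,\varphi(QW,Qu)=p\pm o(1)$, uniformly in these choices.*

*Proof.* Let $\bar\varphi(W,u)$ be the mean of $\varphi(RW,Ru)$ over a Haar rotation $R\in SO(d)$. Put
$$\psi(W,u)=\mathbb E_Q\,\varphi(QW,Qu)-\bar\varphi(W,u).$$

**Step 1: $\psi$ is small for standard queries.** Fix $(W,u)$ and apply Fact A.2 to the function $R\mapsto\varphi(RW,Ru)$. This gives
$$\mathbb E_R\,\psi(RW,Ru)^2\le(1-1/(2d))^{24d\ell}\le e^{-12\ell}.$$
Average over uniform $W$ and standard $u$, whose joint law is rotation invariant. By Markov's inequality, all but an $e^{-6\ell}$ fraction of $W$ satisfy
$$\mathbb E_{u\sim N(0,I)}\,\psi(W,u)^2\le e^{-6\ell}.$$
Fix such a $W$.

**Step 2: $\psi$ is small for the query (5).** Let $h$ be the density of (5) with respect to $N(0,I)$. A Gaussian integral gives
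$$\mathbb E_{N(0,I)}[h^2]=\prod_{i=1}^2\Big(1-\frac{s_i^2}{d_i^2}\Big)^{-d_i/2}\exp\Big(\frac{\|P_iv\|^2}{2-c_i^2}\Big)\le e^{2\ell}.$$
By Cauchy–Schwarz, the mean of $\psi(W,u)$ under (5) is at most $e^{\ell-3\ell}=o(1)$ in absolute value.

**Step 3: the invariants have the right law.** The function $\bar\varphi$ depends only on $(\|P_1u\|,\|P_2u\|)$, because $SO(d)$ acts transitively on the pairs $(W,u)$ with given values of these norms. The two norms are independent, both under (5) and for standard $u$. It suffices to compare each one in total variation.

Under (5), $\|P_iu\|^2$ has the law of $(c_i\zeta+\|P_iv\|)^2+c_i^2Y$, for independent $\zeta\sim N(0,1)$ and $Y\sim\chi^2_{d_i-1}$. Since $\ell=o(d)$, the first term is $s_i+o(\sqrt d)$ in probability. Using $c_i^2d_i=d_i-s_i$, we get
$$\frac{\|P_iu\|^2-d_i}{\sqrt{2d_i}}=c_i^2\,\frac{Y-d_i}{\sqrt{2d_i}}+\theta,$$
where $\theta$ is independent of $Y$ and tends to $0$ in probability.

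Standardized chi-square laws converge to $N(0,1)$ in total variation, by Stirling's formula and Scheffé's lemma. As $c_i\to1$, so does the variable above. Its counterpart for standard $u$ has the same limit. Hence $\bar\varphi$ has mean $p\pm o(1)$ under (5). ∎

Now assume the hypothesis of Theorem 4.2(a), so that $r\le d^{1-\gamma}$. Increase $\epsilon$ to $rd/T^2$ and set
$$K=\lceil d^{\gamma/4}\rceil,\qquad\ell=\lceil d/K\rceil,\qquad m=\lceil rK^3\log^{12}d\rceil,\qquad\eta=\frac1{K\log^6d}.$$
Then (2) holds, a query to EXTRACT takes $\tilde O(d^2/K)$ time, and $\delta\sqrt d\le\eta\sqrt\ell$.

**Lemma 4.10** (Projecting arbitrary vectors). *For all but an $e^{-6\ell}$ fraction of $W$, one can build in polynomial time a randomized structure with query time $\tilde O(d^2/K)$ and the following guarantee. For each fixed $v$, with probability at least $1-d^{-2}$ it returns $x$ with*
$$\|x-P_1v\|\le0.01\|v\|,\qquad\|P_2x\|\le100\eta\|v\|/\sqrt d.\tag{6}$$

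*Proof.* Let $\varphi(W,u)$ be the probability that EXTRACT succeeds on $u$, given $\ker G=W$. Its mean is at least $0.89$. To sample $G$ given its kernel, take $G=(\Gamma\Gamma^\top)^{1/2}V$. Here $\Gamma\in\mathbb R^{d/10\times d}$ is standard, and the rows of $V$ are a uniformly random orthonormal basis of the kernel's orthogonal complement.

Let $W$ satisfy Lemma 4.9 for this $\varphi$. In preprocessing, draw $Q$ and $z$, and set up EXTRACT with $\ker G=QW$. Store $Q$ as a list of steps, together with the vectors $P_iz$ and $BQP_iz$. Also store $\Omega P_1$, where $\Omega$ is an $\ell\times d$ matrix of independent $N(0,1/\ell)$ entries.

Given $v\ne0$, scale it so that $\|v\|^2=\ell$. Put $s_1=\min\{\ell,\|\Omega P_1v\|^2\}$ and $s_2=\ell-s_1$. The estimate $\|\Omega P_1v\|^2$ has mean $\|P_1v\|^2$ and variance at most $2\ell$. So $s_1,s_2$ meet the condition of Lemma 4.9 with probability $1-o(1)$.

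Form $u$ by (5), let $y$ be the answer of EXTRACT to $Qu$, and compute
$$x=Q^\top\big(n_ty-c_1BQP_1z-c_2BQP_2z\big)=Q^\top\big(BQv+(n_ty-BQu)\big).$$
The work outside EXTRACT is $O(d\ell)$. By Lemma 4.9, EXTRACT succeeds with probability at least $0.88$. The projection onto $QW$ is $QP_1Q^\top$, so on success (3) and (4) give
$$\|x-P_1v\|\le0.003\|v\|,\qquad\|P_2x\|\le31\eta\|v\|/\sqrt d.$$

Run $O(\log d)$ independent copies. To choose among their answers, store $\Omega'$ and $\Omega'P_1$ for an independent Gaussian sketch $\Omega'$ with $O(\log d)$ rows. With probability $1-d^{-3}$, this estimates both norms in (6) within 10% for every candidate, in $\tilde O(d)$ time. Return a candidate whose estimates are at most half the bounds in (6). Every successful copy passes this test, and every passing candidate satisfies (6). ∎

*Proof of Theorem 4.2(a).* We build a Gaussian multiplier with $k=d/10$, $n=Kd/2$ and $N=0$. Write its matrix as $[G_1,\dots,G_K]$ and its query as $(g_1,\dots,g_K)$, in blocks of width $d/2$. Draw one more standard block $G_0$. We will trade the $K$ products $G_jg_j$ for a single product with $G_0$.

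Each $W_j=\ker[G_0,G_j]$ is uniformly distributed. With probability $1-o(1)$, the following hold for all $j$, by Fact A.1 and a union bound:

- Lemma 4.10 applies to $W_j$.
- $\|g_j\|\le\sqrt d$ and $\|[G_0,G_j]\|\le1.32\sqrt d$.
- $G_0G_0^\top\succeq0.39^2d\,I$.

The lower right block of the projection onto $W_j^\perp$ is
$$D_j=G_j^\top(G_0G_0^\top+G_jG_j^\top)^{-1}G_j,$$
and therefore $\|D_j\|\le1-(0.39/1.32)^2\le0.92$.

Fix $j$ and put $h_0=g_j$. In round $i$, query $(0,h_i)$ to a separate, independent copy of the structure for $W_j$. Write its answer as $(p_{j,i},q_{j,i})$ and set $h_{i+1}=h_i-q_{j,i}$. Given the matrices, each query is independent of the copy that receives it. We use $O(\log d)$ rounds for each $j$, so (6) holds in all calls with probability $1-o(1)$.

The second half of the exact projection of $(0,h_i)$ is $h_i-D_jh_i$. Hence (6) gives
$$\|h_{i+1}\|\le0.93\|h_i\|,\qquad\|G_0p_{j,i}+G_jq_{j,i}\|\le132\,\eta\|h_i\|.$$
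After $O(\log d)$ rounds, $\|g_j-\sum_iq_{j,i}\|\le1/d$. Summing the geometric series over $i$, and then summing over $j$, yields
$$\Big\|\sum_jG_jg_j+G_0\sum_{j,i}p_{j,i}\Big\|=O(K\eta\sqrt d)=O(\sqrt d/\log^6d).$$

The multiplier returns $-G_0\sum_{j,i}p_{j,i}$, computed directly. Its query time is $K\cdot\tilde O(d^2/K)+O(d^2)=\tilde O(d^2)$. Lemma 4.8 then solves $\mathrm{OMv}_{\mathbb Z}$ with query time $\tilde O(Kd^2)=\tilde O(n^2/K)$. Finally, $n\le d^{1+\gamma/4}$ gives $K\ge n^{\gamma/(4+\gamma)}\ge n^{\gamma/5}$. Other values of $n$ are handled by padding. ∎

## 5 Conclusion

For algorithms with little branching and $T\ge d^2$, we located the accuracy at which quadratic update cost becomes necessary on two random streams. Up to logarithmic factors, it is $d/T^2$ on the DLSR benchmark and $d^2/T^3$ on Gaussian data. On the benchmark, a polynomial improvement at that accuracy by any algorithm is equivalent to one for worst-case online integer multiplication.

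The white stream with $d/T^3\ll\epsilon\le d^2/T^3$ remains open for unrestricted algorithms. In that range Lemma 4.6 still yields Gaussian products with small relative error, but the error is too large for the rounding in Lemma 4.8. It would also be interesting to remove the factor 5 from the exponent in Theorem 4.2(a).

## References

- N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *STOC*, 2006.
- J. Alman, J. Nogler, and V. Vassilevska Williams. Subquadratic time matrix multiplication data structures beyond the dual exponent, with applications. arXiv:2612.46974, 2026.
- Anonymous. Dynamic least-squares regression. Manuscript under double-blind review.
- V. Asadi, A. Golovnev, T. Gur, and I. Shinkar. Worst-case to average-case reductions via additive combinatorics. *STOC*, 2022.
- J. Brody and K. G. Larsen. Adapt or die: Polynomial lower bounds for non-adaptive dynamic data structures. *Theory of Computing*, 2015.
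- E. Carlen, M. Carvalho, and M. Loss. Determination of the spectral gap for Kac's master equation and related stochastic evolution. *Acta Mathematica*, 2003.
- D. Chakraborty, L. Kamma, and K. G. Larsen. Tight cell probe bounds for succinct Boolean matrix-vector multiplication. *STOC*, 2018.
- K. Clarkson and D. Woodruff. Low-rank approximation and regression in input sparsity time. *JACM*, 2017.
- R. Clifford, A. Grønlund, and K. G. Larsen. New unconditional hardness results for dynamic and online problems. *FOCS*, 2015.
- G. Couteau, N. Melissaris, and T. R. Sajith. Hardness self-amplification in linear algebra and fine-grained cryptography. arXiv:2611.04680, 2026.
- Y. Dagan, G. Kur, and O. Shamir. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.
- K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
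- Y. Dodis and A. Smith. Entropic security and the encryption of high entropy messages. *TCC*, 2005.
- M. Henzinger, S. Krinninger, D. Nanongkai, and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
- M. Henzinger, A. Lincoln, and B. Saha. The complexity of average-case dynamic subgraph counting. *SODA*, 2022.
- S. Hirahara and N. Shimizu. Error-correction of matrix multiplication algorithms. *STOC*, 2025.
- S. Jiang, B. Peng, and O. Weinstein. The complexity of dynamic least-squares regression. *FOCS*, 2023.
- R. Kalman. A new approach to linear filtering and prediction problems. *Journal of Basic Engineering*, 1960.
- D. Maslen. The eigenvalues of Kac's master equation. *Mathematische Zeitschrift*, 2003.
- D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 2007.
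- P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson. On data structures and asymmetric communication complexity. *JCSS*, 1998.
- R. I. Oliveira. On the convergence to equilibrium of Kac's random walk on matrices. *Annals of Applied Probability*, 2009.
- V. Vaikuntanathan and O. Zamir. Improving algorithmic efficiency using cryptography. arXiv:2502.13065, 2025.

## A Preliminary

**Fact A.1** (Davidson & Szarek, 2001). *Let $a\ge b$ and $s>0$. With probability at least $1-2e^{-s^2/2}$, all singular values of a standard $a\times b$ matrix lie within $\sqrt b+s$ of $\sqrt a$.*

**Fact A.2** (Carlen et al., 2003; Maslen, 2003). *The Markov operator of one Kac step on $L^2(SO(d))$ has spectral gap $\frac{d+2}{2d(d-1)}$.*

This operator is an average of orthogonal projections, so it is positive semidefinite. Its norm on functions of mean zero is therefore at most $1-1/(2d)$.

*Proof of Lemma 2.4.* Parts 3 and 4 follow from Fact A.1 and a union bound. Next apply Fact A.1, with $s=\sqrt d$, to the light vectors $(z_i,\xi_i)$ of each prefix. Since $n_t\ge T/10\ge C_0d/10$, this gives Part 1. It also shows that the light rows contribute
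$$(1\pm10^{-3})\,n_t(1+\|x\|^2)$$
to $f_t(x)$, for every $x$.

By Part 4, with probability $1-o(1)$ some $x$ of norm at most $1$ fits all heavy rows exactly. In the white stream take $x=0$. Hence $(T/11)(1+\|x_t\|^2)\le f_t(x_t)\le3T$, which gives Part 2. ∎

## B Missing proofs from Section 4

**Remark B.1** (Word size). The algorithm receives rows and labels rounded to multiples of $d^{-C}$, for a sufficiently large constant $C$. By the proof of Lemma 2.4, the least singular value of $[A,b]$ is at least $\sqrt{T/11}$. Measuring accuracy on the rounded data therefore changes $\epsilon$ by at most a factor of 2.

The reductions work to a finer inverse-polynomial precision. Add to the success event of EXTRACT the requirement that no entry of the ideal stream lies within $d^{-C}T^{-3}$ of a rounding boundary. The entries have bounded densities, so this costs $o(1)$ in probability. On this event, a sufficiently precise simulation gives the algorithm exactly the same input as the ideal one.

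On the success events, all matrices that we invert or factor are polynomially conditioned, and all our tests have slack. The Gaussian laws we use can be sampled to inverse-polynomial accuracy in polylogarithmic time per scalar. Thus $O(\log d)$ bits per number suffice.

*Proof of Corollary 4.3.* One direction is Theorem 4.2. For the other, suppose that $\mathrm{OMv}_{\mathbb Z}$ has preprocessing time $n^a$ and query time $n^{2-c}$, where $a\ge2$. Cut a $d\times d$ matrix into blocks of side $d^{1/(2a)}$, and split all numbers into bits. For $O(\log d)$-bit entries, this gives preprocessing time $\tilde O(d^{5/2})$ and query time $\tilde O(d^{2-c/(2a)})$.

Modify the algorithm of Section 3 to merge after every $d^{3/4}$ rows and at each heavy row. At a merge, compute $\bar H^{-1}$ to inverse-polynomial accuracy by Newton's iteration, in $\tilde O(d^\omega)$ time. Then preprocess both $\bar H$ and $\bar H^{-1}$ as above.

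A refresh now costs $\tilde O(d^{2-c/(2a)}+d^{7/4})$, and we perform one at every step. The merges cost $\tilde O(d^{7/4}+d^{7/2}/T)$ amortized. For $T\ge d^2$, the total is $d^{2-\Omega(1)}$ per update. ∎
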